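\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\defn}{\coloneqq}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\ths}{\bm{\theta}^{\star}}
\newcommand{\thh}{\widehat{\bm{\theta}}}
\newcommand{\rmax}{\rho_{\max}}
\newcommand{\deff}{d_{\mathsf{eff}}}
\newcommand{\tmix}{t_{\mathsf{mix}}}
\newcommand{\pib}{\pi_{\mathsf{b}}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

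\title{Minimax sample complexities and phase transitions for off-policy evaluation with linear function approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many off-policy samples are needed to estimate a linearly realizable value function when the only constraint on the distribution shift is a bound $\rmax$ on the importance ratios. Known guarantees for gradient and least-squares temporal difference (TD) methods depend on the smallest singular value of the TD matrix, which can be zero. We remove this dependence. Let $d$ be the number of features, $L$ their maximal leverage, $\gamma$ the discount factor, and $\alpha=\big(\frac{\log\rmax}{2\log(1/\gamma)}-1\big)_+$. For small $\varepsilon$, the minimax number of independent transitions needed for accuracy $\varepsilon$ is
\[
\frac{L^{\alpha}\,d^{(1-\alpha)_+}}{(1-\gamma)^3\varepsilon^2},
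\]
up to logarithmic factors and constants that depend on $\alpha$. There are thus two phase transitions, at $\gamma^2\rmax=1$ and at $\gamma^4\rmax=1$. We also find the optimal dependence on $(d,L,\varepsilon)$ at lower accuracy, where the rate is slower than parametric. For a single trajectory that mixes within the effective horizon, our bounds match in $\gamma$ over this whole range. The upper bounds hold with high probability. They are attained by a one-pass least-squares TD method whose instruments are chosen by matrix exponential weights.
\end{abstract}

\begin{IEEEkeywords}
off-policy evaluation, temporal difference learning, minimax optimality, instrumental variables, linear function approximation
\end{IEEEkeywords}

\section{Introduction}

A new treatment rule or recommendation strategy often has to be assessed from records gathered under the old one. In reinforcement learning this is the problem of off-policy evaluation. One observes transitions of a Markov decision process (MDP) under a behavior policy and wants the value function of a target policy. When there are too many states to tabulate, the most basic model takes the value function to be a linear combination of $d$ known features.

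\paragraph{From on-policy to off-policy data}
When the two policies coincide, temporal difference (TD) learning \cite{sutton88} is stable \cite{tvr97}, and its sample complexity can be expressed through a few interpretable quantities. Li, Wu, Chi, Ma, Rinaldo and Wei \cite{li24} bound it in terms of the discount factor $\gamma$, the size of the solution, and the leverage $L=\max_s\bphi(s)^\top\bSig^{-1}\bphi(s)$, where $\bSig$ is the covariance matrix of the features $\bphi$. They complement this with a minimax lower bound.

Off-policy, TD learning can diverge \cite{baird95}. The same paper therefore analyzes TD with gradient correction (TDC) \cite{sutton09}. In a model with importance ratios at most $\rmax$, it obtains the high-probability sample complexity
\begin{align}\label{eq:tdc}
\widetilde O\bigg(\frac{\rmax^7}{\lambda_1^4\lambda_2^3}\cdot\frac{\|\bSig\|^2(1+\|\ths\|_{\bSig}^2)}{\varepsilon^2}\bigg).
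\end{align}
Here $\ths$ is the coefficient vector being estimated, $\lambda_2=\lambda_{\min}(\bSig)$, and $\lambda_1=\lambda_{\min}(\bm A^\top\bSig^{-1}\bm A)$ with $\bm A$ the TD matrix. No off-policy lower bound is given there, and improving the problem-dependent factors is left open.

The main difficulty is $\lambda_1$. It depends on the unknown dynamics, and it can vanish for a single well-behaved feature that represents the value function exactly. No refinement of the powers in \eqref{eq:tdc} can repair this. We therefore ask for the off-policy counterpart of the on-policy theory:
\begin{center}
\emph{What is the sample complexity of off-policy evaluation as a function of $(d,L,\gamma,\rmax,\varepsilon)$ alone?}
\end{center}

\subsection{Our main contributions}

We answer this question in the off-policy sampling model of \cite{li24}, assuming that the value function of the target policy is linear in the features. Write $H=1/(1-\gamma)$, and define a shift exponent and an effective dimension by
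\begin{align}\label{eq:deff}
\alpha\defn\Big(\frac{\log\rmax}{2\log(1/\gamma)}-1\Big)_+,
\qquad
\deff\defn\max_{m\in[d]}\; m\,\min\Big\{\frac Lm,\frac{H^2}{\varepsilon^2}\Big\}^{\alpha}.
\end{align}

\begin{itemize}
\item We give a one-pass algorithm that is $\varepsilon$-accurate with high probability after
\begin{align*}
\widetilde O\bigg(\frac{\deff\,H^3}{\varepsilon^2}\,\min\big\{H,\,1+\varepsilon\sqrt L\big\}\bigg)
\end{align*}
independent transitions (Theorem~\ref{thm:upper}). It requires no invertibility of $\bm A$, no Bellman completeness, and no bound on the ratio between the state distributions of the two policies. From a single trajectory with mixing time $\tmix$, it needs $\widetilde O(\deff(H+\tmix)H^2/\varepsilon^2)$ steps (Corollary~\ref{cor:traj}).

\item We prove that every estimator needs $\Omega(\deff H^3/\varepsilon^2)$ samples in either model (Theorem~\ref{thm:lower}). The dependence on $(d,L,\varepsilon)$ is therefore optimal throughout. The dependence on $H$ is also optimal for independent transitions when $\varepsilon\le1/\sqrt L$, and for a trajectory with $\tmix\lesssim H$ without this restriction.
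\end{itemize}

Table~\ref{tab:phases} shows the resulting phases. For well-spread features, meaning $L\asymp d$, off-policy evaluation is as easy as on-policy evaluation all the way to $\rmax=\gamma^{-4}$. In contrast, the equation solved by TD, TDC and least-squares TD (LSTD) can lose all information about the value function as soon as $\rmax>\gamma^{-2}$ (Claim~\ref{clm:singular}).

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{c|c|c|c|c}
\toprule
shift & exponent & $H^2/\varepsilon^2\le L/d$ & $L/d\le H^2/\varepsilon^2\le L$ & $L\le H^2/\varepsilon^2$\\
\midrule
$\rmax\le\gamma^{-2}$ & $\alpha=0$ & $d$ & $d$ & $d$\\
$\gamma^{-2}<\rmax\le\gamma^{-4}$ & $0<\alpha\le1$ & $d\,(H/\varepsilon)^{2\alpha}$ & $L^\alpha d^{1-\alpha}$ & $L^\alpha d^{1-\alpha}$\\
$\rmax>\gamma^{-4}$ & $\alpha>1$ & $d\,(H/\varepsilon)^{2\alpha}$ & $L\,(H/\varepsilon)^{2\alpha-2}$ & $L^\alpha$\\
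\bottomrule
\end{tabular}
\caption{The effective dimension $\deff$, up to a factor of two. In the last two rows, the worst case of \eqref{eq:tdc} is infinite once $L$ exceeds a constant depending on $\alpha$.}
\label{tab:phases}
\end{table}

\subsection{Other related works}

\paragraph{Linear off-policy evaluation}
LSTD is an instrumental variable method that uses the features as instruments \cite{bb96}. Perdomo et al.\ \cite{perdomo23} show that invertibility of $\bm A$ characterizes the success of LSTD and of a class of related linear estimators. Amortila et al.\ \cite{amortila26} and Li and Jiang \cite{lijiang26} give refined guarantees through coverage parameters of the dynamics induced on the features. The parameter in \cite{amortila26} involves $\bm A^{-1}$. Other guarantees use closure under the Bellman operator \cite{duan20}, realizability for all policies together with concentrability and trajectories \cite{tkachuk25}, or estimated occupancy ratios \cite{vdl26}.

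\paragraph{Limits of realizability}
Wang, Foster and Kakade \cite{wfk21} prove an exponential lower bound under linear realizability and feature coverage, by amplifying errors geometrically along a chain. With discounting and an arbitrary sampling distribution, the value function need not even be identifiable \cite{ajx20}. Tournament methods \cite{xj21,jia24} succeed under realizability and strengthened forms of concentrability. They compare all pairs of candidates, using test functions built from the candidates themselves. For scalar policy values under partial observability, Hu and Wager \cite{hw23} find a minimax exponent determined by the overlap and the mixing time. Our lower bound combines the amplification of \cite{wfk21} with a climb-or-reset chain in the spirit of \cite{hw23}. To our knowledge, neither the quantity $\deff$ nor the transition at $\gamma^4\rmax=1$ has appeared before.

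\paragraph{Reweighting and other tools}
Kolter \cite{kolter11} proposed changing the sampling weights so that a matrix inequality guarantees stability. Emphatic TD \cite{etd16} achieves stability through products of importance ratios. Our estimator also enforces a matrix inequality, and does so with matrix exponential weights \cite{trw05,ak07}. The analysis draws on error propagation in $L^p$ norms \cite{munos07}, the total variance argument \cite{azar13}, variance-dependent weighting \cite{min21}, and epochs that halve the error \cite{sidford18}.

\subsection{Notation}

We write $[d]=\{1,\dots,d\}$, $x_+=\max\{x,0\}$, $\|\bm x\|_{\bm M}^2=\bm x^\top\bm M\bm x$ and $\ip{\bm M}{\bm X}=\tr(\bm M\bm X)$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Constants hidden in $\lesssim$, $\asymp$, $O$ and $\Omega$ depend only on $\alpha$, and are uniform over bounded ranges of $\alpha$. The notations $\widetilde O$ and $\widetilde\Theta$ also hide a power of a logarithm, with exponent $O(1+\alpha)$.

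\section{Problem formulation}

\subsection{Model and settings}

\paragraph{Markov decision process}
We consider an MDP with a finite state space $\cS$, a finite action space, transition kernel $\mathcal P$, rewards $r(s,a)\in[0,1]$ and discount factor $\gamma\in[1/2,1)$. The value function of the target policy $\pi$ is
\[
V^\pi(s)=\E_\pi\Big[\sum_{t\ge0}\gamma^tr(s_t,a_t)\,\Big|\,s_0=s\Big]\in[0,H].
\]

\paragraph{Off-policy samples}
The behavior policy $\pib$ satisfies $\pi(a\mid s)\le\rmax\,\pib(a\mid s)$ for all $(s,a)$. Its stationary distribution $\mu$ is unknown. As in \cite{li24}, the learner receives independent copies of $(s,\rho,r,s')$, where
\begin{align}\label{eq:samples}
s\sim\mu,\qquad a\sim\pib(\cdot\mid s),\qquad s'\sim\mathcal P(\cdot\mid s,a),\qquad r=r(s,a),\qquad \rho=\frac{\pi(a\mid s)}{\pib(a\mid s)}.
\end{align}
Our upper bound uses only the following properties of such a tuple:
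\begin{subequations}\label{eq:props}
\begin{align}
&s\sim\mu,\qquad s'\sim\mu,\qquad 0\le\rho\le\rmax,\qquad\E[\rho\mid s]=1,\label{eq:props-a}\\
&r\in[0,1],\qquad V^\pi\in[0,H],\qquad \E\big[\rho\,(r+\gamma V^\pi(s'))\mid s\big]=V^\pi(s).\label{eq:props-b}
\end{align}
\end{subequations}

\subsection{Off-policy evaluation with linear approximation}

Given a feature map $\bphi:\cS\to\mathbb R^d$, let $V_{\bm\theta}(s)=\bphi(s)^\top\bm\theta$ and $\bSig=\E_{s\sim\mu}[\bphi(s)\bphi(s)^\top]$.

\begin{assumption}\label{ass:main}
We have $V^\pi=V_{\ths}$ for some $\ths\in\mathbb R^d$. Moreover, $\bSig\succ\bm0$ and $\max_s\bphi(s)^\top\bSig^{-1}\bphi(s)\le L$ for a known $L\in[d,\infty]$.
\end{assumption}

The choice $L=\infty$ places no restriction on the leverage. The goal is an estimate $\thh$ such that, with high probability,
\begin{align*}
\|\thh-\ths\|_{\bSig}=\Big(\E_{s\sim\mu}\big(V_{\thh}(s)-V^\pi(s)\big)^2\Big)^{1/2}\le\varepsilon.
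\end{align*}

TD, TDC and LSTD all aim to solve $\bm A\bm\theta=\bm b$, where
\[
\bm A=\E\big[\rho\,\bphi(s)(\bphi(s)-\gamma\bphi(s'))^\top\big],\qquad \bm b=\E[\rho\,\bphi(s)r].
\]
If $\bm A$ is invertible, the solution is $\ths$, and our target agrees with that of \cite{li24}. By \eqref{eq:props-a} and the Cauchy--Schwarz inequality, $\bm\theta^\top\bm A\bm\theta\ge(1-\gamma\sqrt{\rmax})\|\bm\theta\|_{\bSig}^2$. Invertibility is thus guaranteed when $\gamma^2\rmax<1$. This threshold cannot be raised.

\begin{claim}\label{clm:singular}
Whenever $\gamma^2\rmax>1$, there is an instance satisfying Assumption~\ref{ass:main} with $d=1$ and $L=\rmax e^{2+2/\alpha}$ for which $\bm A=0$ and $\bm b=0$.
\end{claim}

The proof is in Appendix~\ref{app:claim}. On this instance, every coefficient minimizes the objective of TDC.

\section{Off-policy evaluation with adaptive instruments}

\subsection{The algorithm}

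For the $t$-th sample, write $\bphi_t=\bphi(s_t)$, $\bphi_t'=\bphi(s_t')$ and $\bm y_t=\bphi_t-\gamma\bphi_t'$. Let $\bm z_t\in\mathbb R^d$ be any vector computed from $s_t$ and the earlier samples; we call it an instrument. By \eqref{eq:props}, the vectors $\rho_t\bm z_t(r_t-\bm y_t^\top\ths)$ are martingale differences. We can therefore estimate $\ths$ as soon as $\sum_t\rho_t\bm z_t\bm y_t^\top$ is far from singular. LSTD takes $\bm z_t=\bphi_t$. We instead choose $\bm z_t$ to strengthen the directions in which this matrix is currently weakest.

\paragraph{One epoch}
An epoch receives an accuracy level $\varepsilon\in(0,H]$, a logarithmic factor $\iota\ge\log(8dH/\varepsilon)$, and a pilot estimate $v:\cS\to[0,H]$ of $V^\pi$. Its parameters are
\begin{equation}\label{eq:params}
\begin{aligned}
&\beta=\gamma^{-2-2\alpha},\qquad p=2+2\alpha+\frac1\iota,\qquad \kappa=\frac1{p\iota H},\qquad \zeta=\min\{H,\,1+2\varepsilon\sqrt L\},\\
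&N=\frac{2^{p+14}H^2}{\varepsilon^2},\qquad \tau^2=16\beta p^2\iota^2N,\qquad \Lambda=\min\{L,\tau^2\},\qquad D=\max_{m\in[d]}m\min\Big\{\frac Lm,\tau^2\Big\}^\alpha,\\
&\eta=\frac{c_1\kappa}{\iota^2\Lambda D},\qquad n=\Big\lceil \frac{C_1\iota^7DH^3\zeta}{\varepsilon^2}\Big\rceil,\qquad g(s)=1-\frac{\kappa\,v(s)^2}{24H\zeta}\in\Big[\frac12,1\Big].
\end{aligned}
\end{equation}
The constants $c_1,C_1>0$ depend only on $\alpha$. Note that $\rmax\le\beta\le4^{1+\alpha}$ and $\tau\asymp\iota H/\varepsilon$. The epoch uses $2n$ samples, as follows.

\begin{enumerate}
\item \emph{Whitening.} If $L\le d\tau^2$, set $\bSig_0=\bm0$. Otherwise, set $\bSig_0=\E_{s\sim\nu}[\bphi(s)\bphi(s)^\top]$ for a distribution $\nu$ such that $\max_s\bphi(s)^\top\bSig_0^{-1}\bphi(s)\le d$. Such a $\nu$ exists by the Kiefer--Wolfowitz theorem \cite{kw60}. Form the empirical covariance $\widehat\bSig$ from $n$ samples, and change coordinates linearly so that $\widehat\bSig+\tau^{-2}\bSig_0=\bm I$.

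\item \emph{Instruments.} Set $\bm Y_0=\bm0$ and take $n$ fresh samples. At time $t\in[n]$, compute
\begin{align}\label{eq:M}
\bm M_t=\frac{\exp(-\eta\bm Y_{t-1})}{\tr\exp(-\eta\bm Y_{t-1})}.
\end{align}
Let $\sigma_1\ge\dots\ge\sigma_d$ be its eigenvalues, and let $m_t$ maximize $m\sigma_m$ over $m\in[d]$. Let $\bm Q_t$ be $1/m_t$ times the orthogonal projection onto its $m_t$ leading eigenvectors. Set
\begin{subequations}\label{eq:update}
\begin{align}
w_t&=\min\Big\{\frac{\|\bphi_t\|_{\bm Q_t}}{g(s_t)},\,\tau\Big\},
\qquad
\bm z_t=w_t^{p-1}\,\frac{\bm M_t^{-1}\bm Q_t\bphi_t}{\|\bphi_t\|_{\bm Q_t}},\\
\bm R_t&=\frac\kappa N\Big[\rho_tw_t^p\big(\bphi_t\bphi_t^\top+\bphi_t'\bphi_t'^\top\big)+\bSig_0\Big],\\
\bm X_t&=\frac{\rho_t}2\big(\bm z_t\bm y_t^\top+\bm y_t\bm z_t^\top\big)+\bm R_t,
\qquad \bm Y_t=\bm Y_{t-1}+\bm X_t,
\end{align}
\end{subequations}
with $\bm z_t=\bm0$ when $w_t=0$.

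\item \emph{Output.} Return, in the original coordinates,
\begin{align}\label{eq:output}
\thh=\Big(\sum_{t=1}^n\big(\rho_t\bm z_t\bm y_t^\top+2\bm R_t\big)\Big)^{-1}\sum_{t=1}^n\rho_t\bm z_tr_t.
\end{align}
If the matrix here or in the whitening step is singular, return $\bm0$.
\end{enumerate}

\paragraph{The full procedure}
Given $(\varepsilon,\delta)$, fix $\iota=\log\frac{8dH}{\varepsilon\delta}$. Let $J\ge0$ be the smallest integer with $2^{J+1}\varepsilon\sqrt L\ge H$. Run epochs $j=0,\dots,J$ on fresh samples, with accuracy levels $\varepsilon_j=2^{J-j}\varepsilon$. The first pilot is $v=0$. Each later pilot is the preceding value estimate, clipped to $[0,H]$. The last epoch supplies the output.

The procedure stores $O(d^2)$ numbers and performs one $d\times d$ eigendecomposition per sample. The design $\nu$ does not depend on the data, and is needed only if $L>dH^2/\varepsilon^2$. No other step involves $|\cS|$.

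\subsection{Sample complexity of the algorithm}

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass:main} holds, and let $\varepsilon\in(0,H]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the procedure returns $\thh$ satisfying $\|\thh-\ths\|_{\bSig}\le\varepsilon$. It uses at most
\begin{align}\label{eq:upper}
C_0\,\frac{\deff}{(1-\gamma)^3\varepsilon^2}\,\min\Big\{\frac1{1-\gamma},\,1+\varepsilon\sqrt L\Big\}\,\log^{7+2\alpha}\Big(\frac{8d}{(1-\gamma)\varepsilon\delta}\Big)
\end{align}
independent samples, where $C_0$ depends only on $\alpha$.
\end{theorem}

\paragraph{Proof sketch and technical novelty}
The Bellman operator need not be a contraction in $L^2(\mu)$. By \eqref{eq:props-a}, however, it is one in $L^p(\mu)$ for every $p>2+2\alpha$. An error function $\psi$ is therefore detected by the instrument $|\psi|^{p-2}\psi$. Since $\psi$ is unknown, we apply this observation to the norm $\|\bphi(s)\|_{\bm Q_t}$, which represents $m_t$ directions at once. Matrix exponential weights then turn progress on these directions into a lower bound on $\lambda_{\min}(\bm Y_n)$.

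Two further devices give the sharp rate. First, $\|\bphi(s)\|_{\bm Q_t}^2\lesssim L/m_t$. Handling $m_t$ directions thus costs a variance proportional to $m_t(L/m_t)^\alpha$, and this is how $\deff$ arises in place of $dL^\alpha$. Second, $g$ is a strictly concave function of the pilot. Dividing by it produces extra progress exactly where the TD error is noisy, which saves a factor of $H$. Section~\ref{sec:proof-upper} contains the details.

\paragraph{Markovian samples}
The exponent $\alpha$ is unchanged when $(\gamma,\rmax)$ is replaced by $(\gamma^k,\rmax^k)$. Applying Theorem~\ref{thm:upper} to blocks of $k\asymp H$ transitions gives the next result, proved in Appendix~\ref{app:traj}. Here $\tmix$ is the time the behavior chain takes to come within total variation distance $1/4$ of $\mu$ from every initial state.

\begin{corollary}\label{cor:traj}
Under the conditions of Theorem~\ref{thm:upper}, the same accuracy and confidence are attainable from one trajectory of the behavior policy, with any initial state, of length
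\[
\widetilde O\bigg(\frac{\deff}{(1-\gamma)^2\varepsilon^2}\Big(\frac1{1-\gamma}+\tmix\Big)\bigg).
\]
\end{corollary}

\paragraph{Comparisons to prior literature}
Unlike \eqref{eq:tdc} and the LSTD bounds of \cite{perdomo23,amortila26}, the bound \eqref{eq:upper} is finite on every instance, including the one in Claim~\ref{clm:singular}. This is consistent with the impossibility result of \cite{perdomo23}, because our instruments are nonlinear in the features. In the on-policy case with $\varepsilon\le1/\sqrt L$, it reads $\widetilde O(dH^3/\varepsilon^2)$. The bound for averaged TD in \cite{li24} can be as large as $\widetilde O(LH^4/\varepsilon^2)$.

The results of \cite{li24} are more general in one respect: they concern the solution of $\bm A\bm\theta=\bm b$, whether or not it represents $V^\pi$. Off-policy, that solution can be arbitrarily far from $V^\pi$ under slight misspecification \cite{kolter11}. Remark~\ref{rem:misspec} gives an explicit level of misspecification that our estimator tolerates.

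\subsection{Minimax lower bounds}

Let $\mathfrak M(d,L,\gamma,\rmax)$ be the class of instances with at most $d$ features that satisfy Assumption~\ref{ass:main} and have importance ratios at most $\rmax$.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
There are universal constants $c,C>0$ with the following property. Let $d\ge3$, $L\ge\max\{d,6\}$, $\gamma\in[1/2,1)$, $\rmax\ge1$ and $0<\varepsilon\le H/82$. Suppose that
\begin{align}\label{eq:lower}
T\le c^{1+\alpha}\frac{\deff}{(1-\gamma)^3\varepsilon^2}.
\end{align}
Then for every estimator $\thh$ based on $T$ samples, there is an instance in $\mathfrak M(d,L,\gamma,\rmax)$ with $\tmix\le CH$ on which
\[
\mathbb P\big\{\|\thh-\ths\|_{\bSig}>\varepsilon\big\}\ge\frac14 .
\]
This holds both for independent samples and for a stationary trajectory, even if $\mu$, the rewards and both policies are known.
\end{theorem}

The construction, given in Appendix~\ref{app:lower}, explains formula \eqref{eq:deff}. An error of size $\varepsilon$ at typical states can be caused by an error of size $\varepsilon\gamma^{-K}$ located $K$ steps downstream. The behavior policy may reach that location with probability only $\rmax^{-K}$. Detecting the error is then harder by a factor of $(\gamma^2\rmax)^K=(\gamma^{-2K})^\alpha$ when $\alpha>0$. Hiding $m$ such errors takes leverage $m\gamma^{-2K}\lesssim L$, and boundedness of the values requires $\gamma^{-2K}\lesssim H^2/\varepsilon^2$. Optimizing over $m$ and $K$ gives $\deff$.

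Combining the preceding results yields our main conclusion.

\begin{corollary}[Minimax sample complexity]\label{cor:minimax}
In the parameter range of Theorem~\ref{thm:lower}, let $T^\star$ be the least number of samples with which some estimator is $\varepsilon$-accurate with probability at least $4/5$ throughout $\mathfrak M(d,L,\gamma,\rmax)$.
\begin{enumerate}
\item For independent transitions and $\varepsilon\le1/\sqrt L$,
\[
T^\star=\widetilde\Theta\bigg(\frac{L^\alpha d^{(1-\alpha)_+}}{(1-\gamma)^3\varepsilon^2}\bigg).
\]
\item For independent transitions and any $\varepsilon$, $T^\star$ lies between $\Omega(\deff H^3/\varepsilon^2)$ and $\widetilde O(\deff H^4/\varepsilon^2)$.
\item For a single trajectory, with the class restricted to $\tmix\le CH$, we have $T^\star=\widetilde\Theta(\deff H^3/\varepsilon^2)$ for any $\varepsilon$.
\end{enumerate}
\end{corollary}

\section{Proof of Theorem~\ref{thm:upper} (adaptive instruments)}\label{sec:proof-upper}

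The main task is to analyze a single epoch.

\begin{proposition}\label{prop:epoch}
If $\|v-V^\pi\|_\infty\le\zeta$, then the output \eqref{eq:output} satisfies $\|\thh-\ths\|_{\bSig}\le\varepsilon$ with probability at least $1-6de^{-\iota}$.
\end{proposition}

Steps 1--5 prove the proposition, and Step 6 deduces the theorem. All probabilistic estimates come from Lemma~\ref{lem:potential} in Appendix~\ref{app:prelim}. We first choose $c_1$, and a constant $c_2$ introduced below, sufficiently small. We then choose $C_1$ sufficiently large. Hidden constants do not depend on these three choices.

Since $\Lambda\le\min\{\tau^2,\tau\sqrt L\}\lesssim\iota^2H\zeta/\varepsilon^2$ and $\kappa^{-1}\asymp\iota H$, the definition of $n$ ensures that
\begin{align}\label{eq:n-large}
n\gtrsim C_1\frac{\iota^3D}{\kappa^2}\max\Big\{\Lambda,\frac{H\zeta}{\varepsilon^2}\Big\}.
\end{align}

\paragraph{Step 1: whitening}
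Put $\overline\bSig=\bSig+\tau^{-2}\bSig_0$ and $\overline L=\min\{L,d\tau^2\}$. The choice of $\bSig_0$ gives $\bphi(s)^\top\overline\bSig^{-1}\bphi(s)\le\overline L$ for all $s$. We record the inequality
\begin{align}\label{eq:Lbar}
\overline L\le\overline L\Lambda^\alpha\le2\Lambda D.
\end{align}
If $L\le\tau^2$, it follows by taking $m=1$ in the definition of $D$. Otherwise $\Lambda=\tau^2$, and it follows by taking $m=\lfloor\overline L/\tau^2\rfloor\in[d]$.

By \eqref{eq:n-large} and \eqref{eq:Lbar}, we have $n\ge16\overline L\iota$. Lemma~\ref{lem:potential}(iii) then shows that $\|\overline\bSig^{-1/2}(\widehat\bSig-\bSig)\overline\bSig^{-1/2}\|\le1/2$ with probability at least $1-2de^{-\iota}$. We condition on the first $n$ samples and assume this event. In the new coordinates,
\begin{align}\label{eq:white}
\tfrac12\bm I\preceq\overline\bSig\preceq2\bm I,\qquad\|\bphi(s)\|^2\le2\overline L,\qquad\|\bm y_t\|^2\le8\overline L.
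\end{align}
The error $\|\thh-\ths\|_{\bSig}$ is invariant under the change of coordinates.

\paragraph{Step 2: the size of the instruments}
In this step and the next, fix $t$ and drop it from the subscripts. Define $u(s)=\|\bphi(s)\|_{\bm Q}$.

The choice of $m$ gives $1=\sum_k\sigma_k\le m\sigma_m\sum_{k\le d}1/k\le\iota\,m\sigma_m$. On the range of $\bm Q$, the eigenvalues of $\bm M$ are therefore at least $1/(\iota m)$. Hence
\begin{align}\label{eq:QM}
\bm Q\preceq\iota\bm M,\qquad\|\bm z\|_{\bm M}^2\le\iota\,w^{2p-2},\qquad\|\bm z\|^2\le\iota^2m\,w^{2p-2}.
\end{align}
Next, \eqref{eq:white} and $g\ge1/2$ give $w^2\le\min\{8\overline L/m,\tau^2\}$. Also $w^{p-2}\le\tau^{1/\iota}w^{2\alpha}\lesssim w^{2\alpha}$, because $\iota\ge\log(H/\varepsilon)$. Together with \eqref{eq:Lbar}, this shows that
\begin{align}\label{eq:w}
w^2\le8\Lambda,\qquad m\,w^{p-2}\lesssim D,\qquad\overline L\,w^{p-2}\lesssim\Lambda D.
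\end{align}
Substituting into \eqref{eq:QM}, and using $mw^2\le8\overline L$ for the last bound, we get
\begin{align}\label{eq:z}
\|\bm z\|^2\lesssim\iota^2D\,w^p,\qquad
\|\bm y\|^2\|\bm z\|_{\bm M}^2\lesssim\iota\Lambda D\,w^p,\qquad
\|\bm y\|\|\bm z\|\le8\iota\overline L\,w^{p-2}\lesssim\iota\Lambda D.
\end{align}
Since $\|\bSig_0\|\le2\tau^2$ and $w\le\tau$, we also have
\[
\|\bm R\|\le\frac{\kappa\tau^2}{N}\big(4\beta\overline L\,w^{p-2}+2\big)\lesssim\iota^2\Lambda D.
\]
Thus $\|\bm X\|\lesssim\iota^2\Lambda D$, and $\eta\|\bm X\|\le1$ once $c_1$ is small.

We now bound $\ip{\bm M}{\bm X^2}$. For every square matrix $\bm B$ one has $(\bm B+\bm B^\top)^2\preceq2(\bm B\bm B^\top+\bm B^\top\bm B)$. It follows that
\begin{align}\label{eq:X2-raw}
\ip{\bm M}{\bm X^2}\le\rho^2\|\bm y\|^2\|\bm z\|_{\bm M}^2+\rho^2\|\bm z\|^2\|\bm y\|_{\bm M}^2+2\|\bm R\|\ip{\bm M}{\bm R}.
\end{align}
For the middle term, we use
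\[
\kappa\rho w^p\|\bm y\|_{\bm M}^2\le8\Lambda\big(\kappa\rho w^p+\ip{\bm M}{\bm R}\big).
\]
When $\Lambda=L$, this holds because $\|\bm y\|_{\bm M}^2\le\|\bm y\|^2\le8L$. When $\Lambda=\tau^2\ge N$, it holds because the left side is at most $2N\ip{\bm M}{\bm R}$. By \eqref{eq:z}, the right side of \eqref{eq:X2-raw} is therefore at most a constant multiple of $\iota^2\Lambda D\kappa^{-1}(\kappa\rho w^p+\ip{\bm M}{\bm R})$. For small $c_1$, we conclude that
\begin{align}\label{eq:X2}
\eta\ip{\bm M}{\bm X^2}\le\frac1{128}\big(\kappa\rho w^p+\ip{\bm M}{\bm R}\big).
\end{align}

\paragraph{Step 3: the progress made by one sample}
We measure the noise in a transition by
\[
\chi\defn1+\frac{(v(s')-v(s))^2}{H\zeta}.
\]
The following lemma is the only place where the stationarity of $\mu$ is used.

\begin{lemma}\label{lem:drift}
Suppose that $\|v-V^\pi\|_\infty\le\zeta$. For any function $u:\cS\to[0,\infty)$, set $w=\min\{u(s)/g(s),\tau\}$. Then
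\begin{align*}
\E\big[\rho\,w^{p-1}\big(u(s)-\gamma u(s')\big)\big]\ge\frac\kappa{64}\E[\rho\chi w^p]-\frac{\kappa}{4\iota N}\E\big[w^pu(s)^2\big].
\end{align*}
\end{lemma}
\begin{proof}See Appendix~\ref{app:drift}.\end{proof}

Let $\E_{t-1}$ denote expectation given the samples before time $t$, under which $\bm M$ and $\bm Q$ are fixed. Define
\begin{align*}
W_t\defn\E_{t-1}[\rho\chi w^p],\qquad G_t\defn\frac1{128}\big(\kappa W_t+\E_{t-1}\ip{\bm M}{\bm R}\big).
\end{align*}
The Cauchy--Schwarz inequality for $\bm Q$ gives
\[
\bm z^\top\bm M\bm y=w^{p-1}\frac{\bphi^\top\bm Q(\bphi-\gamma\bphi')}{u(s)}\ge w^{p-1}\big(u(s)-\gamma u(s')\big),
\]
where both sides are zero if $u(s)=0$. In addition, $\bm Q\preceq\iota\bm M$ and $\E[\rho\mid s]=1$ imply that
\begin{align}\label{eq:MR}
\E_{t-1}\ip{\bm M}{\bm R}\ge\frac{\kappa}{\iota N}\Big(\E_{t-1}\big[w^pu(s)^2\big]+\ip{\bm Q}{\bSig_0}\Big).
\end{align}
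Lemma~\ref{lem:drift} now yields $\E_{t-1}\ip{\bm M}{\bm X}\ge\frac\kappa{64}W_t+\frac34\E_{t-1}\ip{\bm M}{\bm R}$. Subtracting \eqref{eq:X2} and using $\chi\ge1$, we obtain
\begin{align}\label{eq:gain}
\ip{\bm M}{\E_{t-1}[\bm X-\eta\bm X^2]}\ge G_t.
\end{align}

We also need a deterministic lower bound on $G_t$. With $u=u(s)$, we have pointwise
\[
w^p\big(1+u^2/\tau^2\big)\ge w^{p-2}u^2\ge2^{2-p}\big(u^2-\tfrac14\big).
\]
The first inequality holds because either $w\ge u$ or $w=\tau$. The second holds because $u\ge1/2$ forces $w\ge1/2$. Combining this with \eqref{eq:MR}, $\iota N\le\tau^2$, $\tr\,\bm Q=1$ and \eqref{eq:white} gives
\begin{align}\label{eq:G-low}
\frac{128\,G_t}{\kappa}\ge2^{2-p}\Big(\ip{\bm Q}{\bSig}-\frac14\Big)+\frac{\ip{\bm Q}{\bSig_0}}{\tau^2}\ge2^{2-p}\Big(\ip{\bm Q}{\overline\bSig}-\frac14\Big)\ge2^{-p}.
\end{align}

\paragraph{Step 4: summing over the samples}
Let $G=\sum_{t\le n}G_t$. This quantity is random, but it always satisfies
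\begin{align}\label{eq:G}
G\ge2^{-p-7}\kappa n\qquad\text{and}\qquad G\ge2^{-7}\kappa\sum_{t\le n}W_t.
\end{align}
We compare three quantities with $G$.

\begin{itemize}
\item \emph{The smallest eigenvalue.} By Lemma~\ref{lem:potential} and \eqref{eq:gain}, with probability at least $1-de^{-\iota}$,
\begin{align}\label{eq:eig}
\lambda_{\min}(\bm Y_n)\ge G-\frac\iota\eta=G-\frac{\iota^3\Lambda D}{c_1\kappa}\ge\frac G2.
\end{align}
The last step uses \eqref{eq:n-large} and \eqref{eq:G}.

\item \emph{The noise.} Let $e_t=r_t+\gamma V^\pi(s_t')-V^\pi(s_t)$ and $\bm\xi_t=\rho_te_t\bm z_t$. Then $\E_{t-1}\bm\xi_t=\bm0$ by \eqref{eq:props}. We have $|e_t|\le H$. Since $|r_t-(1-\gamma)V^\pi(s_t')|\le1\le\zeta$, we also have $|e_t|\le|v(s_t')-v(s_t)|+3\zeta$, and hence $e_t^2\le18H\zeta\chi_t$. By \eqref{eq:QM}--\eqref{eq:z},
\[
\E_{t-1}\|\bm\xi_t\|^2\lesssim\iota^2DH\zeta\,W_t,\qquad\|\bm\xi_t\|\lesssim\iota H\,m_tw_t^{p-1}\lesssim\iota HD\tau.
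\]
Set $\eta'=c_2\varepsilon\kappa/(\iota^2DH\zeta)$. Then $\eta'\|\bm\xi_t\|\lesssim c_2\kappa H\le c_2$, so Lemma~\ref{lem:potential}(i) applies for small $c_2$. With probability at least $1-(d+1)e^{-\iota}$,
\begin{align}\label{eq:noise}
\Big\|\sum_{t\le n}\bm\xi_t\Big\|\le O(c_2)\,\varepsilon\kappa\sum_{t\le n}W_t+\frac{\iota^3DH\zeta}{c_2\varepsilon\kappa}\le\frac{\varepsilon G}{16},
\end{align}
again by \eqref{eq:n-large} and \eqref{eq:G}.

\item \emph{The regularization bias.} By \eqref{eq:w}, we have $\rho_tw_t^p\lesssim\Lambda D$. Lemma~\ref{lem:potential}(ii) and \eqref{eq:n-large} give $\sum_t\rho_tw_t^p\le2\sum_tW_t+n/2$ with probability at least $1-e^{-\iota}$. Then \eqref{eq:G} implies that
\begin{align}\label{eq:mass}
\kappa\sum_{t\le n}(2\rho_tw_t^p+1)\le(2^9+2^{p+8})G\le2^{p+9}G.
\end{align}
Write $\overline{\bm R}=\sum_t\bm R_t$. Since $|V_{\ths}|\le H$ everywhere,
\begin{align}\label{eq:bias}
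\|\ths\|_{\overline{\bm R}}^2\le\frac{\kappa H^2}N\sum_{t\le n}(2\rho_tw_t^p+1)\le\frac{\varepsilon^2G}{32}.
\end{align}
\end{itemize}

\paragraph{Step 5: the error of one epoch}
The events of Steps 1 and 4 hold together with probability at least $1-6de^{-\iota}$. The matrix inverted in \eqref{eq:output} has symmetric part $\bm Y_n+\overline{\bm R}\succ\bm0$, so it is invertible. The error $\bm\Delta=\thh-\ths$ satisfies
\begin{align}\label{eq:error-eq}
\Big(\sum_{t\le n}\rho_t\bm z_t\bm y_t^\top+2\overline{\bm R}\Big)\bm\Delta=\sum_{t\le n}\bm\xi_t-2\overline{\bm R}\ths.
\end{align}
Take the inner product with $\bm\Delta$, and use $-2\bm\Delta^\top\overline{\bm R}\ths\le\|\bm\Delta\|_{\overline{\bm R}}^2+\|\ths\|_{\overline{\bm R}}^2$. By \eqref{eq:eig}, \eqref{eq:noise} and \eqref{eq:bias},
\begin{align}\label{eq:quadratic}
\frac G2\|\bm\Delta\|^2\le\bm\Delta^\top\bm Y_n\bm\Delta\le\frac{\varepsilon G}{16}\|\bm\Delta\|+\frac{\varepsilon^2G}{32}.
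\end{align}
Cancelling $G$ gives $\|\bm\Delta\|\le\varepsilon/2$. Since $\bSig\preceq2\bm I$, Proposition~\ref{prop:epoch} follows.

\paragraph{Step 6: combining the epochs}
Let $\zeta_j$ and $n_j$ denote the parameters of epoch $j$. The definition of $J$ gives $\varepsilon_0\le H$ and $\zeta_0=H$. The pilot $v=0$ therefore meets the hypothesis of Proposition~\ref{prop:epoch}. If epoch $j-1$ succeeds, the next pilot satisfies
\[
\|v-V^\pi\|_\infty\le\min\{H,\sqrt L\,\varepsilon_{j-1}\}\le\zeta_j.
\]
Each epoch uses fresh samples, and $J+1\le2^J\le H/\varepsilon$. The total failure probability is thus at most $6d(J+1)e^{-\iota}\le\delta$.

In every epoch $D\lesssim\iota^{2\alpha}\deff$, because $\tau\lesssim\iota H/\varepsilon$. Moreover, $\zeta_j/\varepsilon_j^2\le2^{j-J}\zeta_J/\varepsilon^2$. Summing the geometric series gives $\sum_j2n_j\lesssim C_1\iota^{7+2\alpha}\deff H^3\zeta_J/\varepsilon^2$, which is \eqref{eq:upper}. \hfill$\square$

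\begin{remark}[Misspecification]\label{rem:misspec}
Theorem~\ref{thm:upper} remains true if realizability is weakened to
\[
\|V_{\ths}-V^\pi\|_\infty\le\varepsilon_{\mathsf{app}}\defn\frac{c_3\,\varepsilon}{\iota^{2+\alpha}H\sqrt{\deff}}
\]
for a small $c_3$ depending on $\alpha$. Indeed, $\varepsilon_{\mathsf{app}}\le1$, so the pilots still have error at most $\zeta_j$, and \eqref{eq:bias} grows by a factor of at most $9/4$. The right side of \eqref{eq:error-eq} gains a term of norm at most $2\varepsilon_{\mathsf{app}}\sum_t\rho_t\|\bm z_t\|$. By \eqref{eq:z} and \eqref{eq:mass}, this is $O(\varepsilon_{\mathsf{app}}\iota\sqrt D\,G/\kappa)\le\varepsilon G/32$. Inequality \eqref{eq:quadratic} becomes $\|\bm\Delta\|^2\le\frac3{16}\varepsilon\|\bm\Delta\|+\frac9{64}\varepsilon^2$, which still forces $\|\bm\Delta\|\le\varepsilon/2$.
\end{remark}

\section{Discussion}

Under linear realizability, the conditioning of the TD matrix is not part of the minimax complexity of off-policy evaluation. Its place is taken by the effective dimension $\deff$, which is determined by the features, the accuracy, and the ratio of $\log\rmax$ to $\log(1/\gamma)$. The lower bound also shows how costly a large shift is. If $\rmax>1$ is fixed and $\gamma\to1$, the exponent $\alpha$ grows linearly in the horizon, and no method avoids this.

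Several questions remain open. For independent transitions with $\varepsilon>1/\sqrt L$, our bounds differ by a factor of up to $\min\{H,1+\varepsilon\sqrt L\}$, and we do not know which is tight. We have not optimized the logarithmic factors or the dependence of the constants on $\alpha$. Our algorithm uses $O(d^2)$ memory whereas TDC uses $O(d)$, and it would be useful to know whether the minimax rate is attainable with linear memory. Finally, Corollary~\ref{cor:traj} discards samples between blocks, so its dependence on the mixing time may be improvable when $\tmix\gg H$.

\appendices

\section{Preliminary facts}\label{app:prelim}

The following lemma is the standard potential argument behind matrix exponential weights and matrix tail bounds \cite{aw02,trw05,ak07}. We prove it in the form that we need.

\begin{lemma}\label{lem:potential}
Let $\bm X_1,\dots,\bm X_n$ be an adapted sequence of symmetric $k\times k$ matrices with $\eta\|\bm X_t\|\le1$ for a fixed $\eta>0$. Let $\bm Y_t=\sum_{j\le t}\bm X_j$, and define $\bm M_t$ by \eqref{eq:M}. For any $\iota>0$, with probability at least $1-ke^{-\iota}$,
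\begin{align}\label{eq:potential}
\lambda_{\min}(\bm Y_n)\ge\sum_{t\le n}\ip{\bm M_t}{\E_{t-1}[\bm X_t-\eta\bm X_t^2]}-\frac\iota\eta.
\end{align}
In particular, the following statements hold.
\begin{enumerate}
\item[(i)] If $\bm\xi_t\in\mathbb R^d$ are martingale differences with $\eta\|\bm\xi_t\|\le1$, then $\|\sum_t\bm\xi_t\|\le\eta\sum_t\E_{t-1}\|\bm\xi_t\|^2+\iota/\eta$ with probability at least $1-(d+1)e^{-\iota}$.
\item[(ii)] If $a_t\in[0,B]$ are adapted, then $\sum_ta_t\le2\sum_t\E_{t-1}a_t+B\iota$ with probability at least $1-e^{-\iota}$.
\item[(iii)] Let $\bm x_t\in\mathbb R^d$ be i.i.d.\ with $\|\bm x_t\|^2\le B$ and $\E[\bm x_t\bm x_t^\top]\preceq\bm I$. If $n\ge16B\iota$, then $\|\frac1n\sum_t\bm x_t\bm x_t^\top-\E[\bm x_1\bm x_1^\top]\|\le1/2$ with probability at least $1-2de^{-\iota}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi_t=\tr\exp(-\eta\bm Y_t)$, and let $h_t$ be the $t$-th summand in \eqref{eq:potential}. The Golden--Thompson inequality states that $\tr\,e^{\bm B+\bm C}\le\tr(e^{\bm B}e^{\bm C})$ for symmetric $\bm B$ and $\bm C$. Together with $e^{-x}\le1-x+x^2$ for $|x|\le1$, it gives
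\[
\E_{t-1}\Phi_t\le\Phi_{t-1}\,\E_{t-1}\ip{\bm M_t}{e^{-\eta\bm X_t}}\le\Phi_{t-1}(1-\eta h_t)\le\Phi_{t-1}e^{-\eta h_t}.
\]
Hence $\Phi_t\exp(\eta\sum_{j\le t}h_j)$ is a supermartingale with initial value $k$. By Markov's inequality, its final value is at most $e^\iota$ with probability at least $1-ke^{-\iota}$. Since $\Phi_n\ge\exp(-\eta\lambda_{\min}(\bm Y_n))$, this proves \eqref{eq:potential}.

For (i), take $\bm X_t=\big(\begin{smallmatrix}0&\bm\xi_t^\top\\ \bm\xi_t&\bm0\end{smallmatrix}\big)$. Then $\|\bm X_t\|=\|\bm\xi_t\|$ and $\lambda_{\min}(\bm Y_n)=-\|\sum_t\bm\xi_t\|$. For (ii), take $X_t=-a_t$ and $\eta=1/B$. For (iii), take $\bm X_t=\pm(\bm x_t\bm x_t^\top-\E[\bm x_t\bm x_t^\top])$ and $\eta=1/(4B)$. Then $\|\bm X_t\|\le B$ and $\E\bm X_t^2\preceq B\bm I$, so $\|\bm Y_n\|\le n/4+4B\iota\le n/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower} (minimax lower bounds)}\label{app:lower}

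\paragraph{Choice of parameters}
Let $m^\star$ attain the maximum in \eqref{eq:deff}, and put $m=\max\{1,\lfloor m^\star/6\rfloor\}$. Then $m^\star/12\le m\le m^\star$, $m+2\le d$ and $6m\le L$. If $\alpha=0$, set $b=1$ and $K=0$. If $\alpha>0$, set $b=1/\rmax$, so that $b\le\gamma$, and let $K\ge0$ be the largest integer with
\begin{align}\label{eq:K}
\gamma^{-2K}\le\min\Big\{\frac L{6m},\frac{H^2}{(82\varepsilon)^2}\Big\}.
\end{align}
In both cases \eqref{eq:K} holds. By the maximality of $K$ and $\gamma\ge1/2$, we also have in both cases
\begin{align}\label{eq:K-low}
m\,(\gamma^2/b)^K=m\,\gamma^{-2\alpha K}\ge\frac{\deff}{12\,(4\cdot82^2)^\alpha}.
\end{align}
Finally, put $q=41\varepsilon\gamma^{-K}/H$, which is at most $1/2$.

\paragraph{Construction of the instances}
The instances are indexed by $\bm\omega\in\{\pm1\}^m$. There are two special states $\oplus$ and $\ominus$. There are also $2m$ ladders, with rungs $(i,\sigma,k)$ for $i\in[m]$, $\sigma\in\{\pm1\}$ and $0\le k\le K$. The reward is $1$ at $\oplus$, $0$ at $\ominus$, and $1/2$ on every rung. A restart distribution $\nu$ puts mass $1/4$ on each special state and $1/(4m)$ on each bottom rung $(i,\sigma,0)$.

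There are two actions. The action \textsf{reset} draws the next state from $\nu$. The action \textsf{go} works as follows.
\begin{itemize}
\item From $(i,\sigma,k)$ with $k<K$, it moves to $(i,\sigma,k+1)$.
\item From $(i,\sigma,K)$, it stays in place with probability $\gamma$. It moves to $\oplus$ with probability $(1-\gamma)(1+\sigma\omega_iq)/2$, and to $\ominus$ with probability $(1-\gamma)(1-\sigma\omega_iq)/2$.
\item From a special state, it stays in place with probability $\gamma$ and otherwise restarts from $\nu$.
\end{itemize}
The target policy always plays \textsf{go}, and the behavior policy plays it with probability $b$. The importance ratios are thus at most $1/b\le\rmax$.

We use $m+2$ features. The first is the constant $1$. The second, $\phi_0$, equals $1$ at $\oplus$, $-1$ at $\ominus$, and $0$ elsewhere. For $i\in[m]$, the feature $\phi_i$ equals $\sigma\gamma^{K-k}$ at $(i,\sigma,k)$ and vanishes off the $i$-th pair of ladders. The features $\phi_0,\dots,\phi_m$ have mean zero under $\nu$. Substitution into the Bellman equation then shows that
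\begin{align}\label{eq:lb-value}
V^\pi=\frac H2+\frac{\phi_0}{2(1-\gamma^2)}+hq\sum_{i=1}^m\omega_i\phi_i,\qquad\text{where}\quad h=\frac{\gamma H}{2(1+\gamma)^2}\ge\frac H9.
\end{align}
In particular, every instance is realizable.

\paragraph{Stationary distribution, leverage and mixing}
The stationary distribution $\mu$ is proportional to the expected numbers of visits between consecutive draws from $\nu$. Put $\ell=1/(1-b\gamma)$. These expected numbers are
\[
\frac{b^k}{4m}\ \text{ for a rung with }k<K,\qquad\frac{b^K\ell}{4m}\ \text{ for a top rung},\qquad\frac\ell4\big(1+b^{K+1}(1-\gamma)\ell\big)\in\Big[\frac\ell4,\frac\ell2\Big]\ \text{ for a special state}.
\]
They do not depend on $\bm\omega$, since the perturbations cancel within each pair of ladders. Let $Z$ be their sum over all states.

Comparing with the geometric series of ratio $b\gamma$ gives $\sum_{k<K}b^k+b^K\ell\ge\ell$. Also $\sum_{k<K}b^k\le2\ell$: either $K=0$, or $b\le\gamma$ and then $1-b\gamma\le2(1-b)$. Hence $\ell\le Z\le5\ell/2$.

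By symmetry in $\sigma$ and disjointness of supports, $\bSig$ is diagonal. Its entries satisfy $\E_\mu\phi_0^2\ge1/5$ and
\begin{align}\label{eq:lb-sigma}
\E_\mu\phi_i^2\ge\frac{\gamma^{2K}}{2mZ}\Big(\sum_{k<K}b^k+b^K\ell\Big)\ge\frac{\gamma^{2K}}{5m},\qquad i\in[m].
\end{align}
At each state only one of $\phi_0,\dots,\phi_m$ is nonzero, and it is at most $1$ in absolute value. By \eqref{eq:K}, the leverage is at most $1+5m\gamma^{-2K}\le L$.

If $\alpha>0$, the behavior chain restarts with probability at least $1-b\ge1-\gamma$ at every step. If $\alpha=0$, its kernel is $\gamma\bm I+(1-\gamma)\bm P_0$, where $\bm P_0$ is a kernel with $\bm P_0^2(s,\cdot)\ge\nu/2$ for every $s$. In either case, coupling at a restart gives $\tmix\le CH$ for a universal constant $C$.

\paragraph{Reduction to testing}
We follow Assouad's method. Suppose that $\bm\omega$ and $\bm\omega'$ differ only in coordinate $i$. The two kernels then differ only at the two top rungs of the $i$-th pair, whose total stationary mass is at most $b^K/(2m)$. The chain rule gives, for independent samples and for a stationary trajectory alike,
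\[
\mathsf{KL}(\mathbb P_{\bm\omega}\,\|\,\mathbb P_{\bm\omega'})\le T\,\frac{b^K}{2m}\,(1-\gamma)\,q\log\frac{1+q}{1-q}\le\frac{3Tb^Kq^2}{2mH}=\frac{3\cdot41^2}{2}\cdot\frac{T\varepsilon^2}{H^3\,m(\gamma^2/b)^K}.
\]
By \eqref{eq:lower} and \eqref{eq:K-low}, this is at most $1/32$ when $c$ is a small universal constant. Pinsker's inequality bounds the total variation distance by $1/8$.

Draw $\bm\omega$ uniformly at random, and let $\widehat\omega_i\in\{\pm1\}$ be the sign of the estimated coefficient of $\phi_i$. The preceding bound implies that $\mathbb P\{\widehat\omega_i\ne\omega_i\}\ge7/16$ for each $i$. The number of wrong signs is at most $m$ and has mean at least $7m/16$. It is therefore at least $m/4$ with probability at least $1/4$. On that event, \eqref{eq:lb-value} and \eqref{eq:lb-sigma} yield
\[
\|\thh-\ths\|_{\bSig}^2\ge\frac m4\cdot\frac{\gamma^{2K}}{5m}\cdot\frac{H^2q^2}{81}=\frac{41^2}{1620}\,\varepsilon^2>\varepsilon^2.
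\]
Some fixed $\bm\omega$ therefore has failure probability at least $1/4$. \hfill$\square$

\section{Proofs of auxiliary lemmas and claims}

\subsection{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

In this proof, unprimed functions are evaluated at $s$ and primed ones at $s'$. Put $x=u/g$, and define the convex function
\[
F(x)=\int_0^x\min\{t,\tau\}^{p-1}\,\mathrm dt.
\]
Its derivative at $x$ is $w^{p-1}$. Checking the cases $x\le\tau$ and $x>\tau$ shows that
\begin{align}\label{eq:legendre}
xw^{p-1}-F(x)=(1-1/p)\,w^p.
\end{align}
Let $\gamma_0=\gamma/(1-\kappa)$. Bernoulli's inequality gives $\gamma^{1/(p\iota)}\le1-\kappa$, and hence
\begin{align}\label{eq:gamma0}
\gamma_0\le\gamma^{1-1/(p\iota)}=\beta^{-1/p}\le1.
\end{align}

By convexity and \eqref{eq:legendre}, we have $\gamma_0x'w^{p-1}\le F(\gamma_0x')+(1-1/p)w^p$. Multiplying by $(1-\kappa)g'$ gives
\[
\gamma u'w^{p-1}\le(1-\kappa)\,g'\big[F(\gamma_0x')+(1-1/p)w^p\big].
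\]
On the other hand, \eqref{eq:legendre} gives
\[
uw^{p-1}=\kappa\,g\,xw^{p-1}+(1-\kappa)\,g\big[F(x)+(1-1/p)w^p\big].
\]
Subtracting, and using $g\ge1/2$ and $x\ge w$, we arrive at
\begin{align}\label{eq:pointwise}
w^{p-1}(u-\gamma u')\ge\frac\kappa2w^p+(1-\kappa)\Big(1-\frac1p\Big)w^p(g-g')+(1-\kappa)\big[gF(x)-g'F(\gamma_0x')\big].
\end{align}
We multiply by $\rho$ and bound the expectations of the last two terms.

\paragraph{The variance term}
By \eqref{eq:props},
\[
\E[\rho(V^\pi(s')-V^\pi(s))\mid s]=\E[\rho((1-\gamma)V^\pi(s')-r)\mid s]\in[-1,1].
\]
Consequently $|\E[\rho(v'-v)\mid s]|\le1+2\zeta\le3\zeta$. Since $v'^2-v^2=(v'-v)^2+2v(v'-v)$ and $0\le v\le H$, we get
\[
\E[\rho(g-g')\mid s]\ge\frac{\kappa}{24H\zeta}\E\big[\rho(v'-v)^2\mid s\big]-\frac\kappa4.
\]
The factor $(1-\kappa)(1-1/p)$ lies in $[3/8,1]$. The first two terms of \eqref{eq:pointwise} therefore contribute at least
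\begin{align}\label{eq:first-two}
\frac\kappa4\E[\rho w^p]+\frac\kappa{64}\E\Big[\rho w^p\frac{(v'-v)^2}{H\zeta}\Big]\ge\frac\kappa{64}\E[\rho\chi w^p].
\end{align}

\paragraph{The distribution shift term}
Since $\rho\le\beta$ and $s'$ has the same law as $s$, we have $\E[\rho g'F(\gamma_0x')]\le\beta\,\E[gF(\gamma_0x)]$. Also $\E[\rho gF(x)]=\E[gF(x)]$.

If $x\le\tau$, then \eqref{eq:gamma0} gives $\beta F(\gamma_0x)=\beta\gamma_0^pF(x)\le F(x)$. If $x>\tau$, then
\[
g\big(\beta F(\gamma_0x)-F(x)\big)\le(\beta-1)\,gF(x)\le(\beta-1)\,g\,x^2\tau^{p-2}\le\frac{2(\beta-1)}{\tau^2}\,w^pu^2.
\]
Finally, $\log(1/\gamma)\le2/H$ implies $\beta-1\le\beta\log\beta\le2\beta p/H=2\beta p^2\iota\kappa$. By the choice of $\tau$, we obtain $2(\beta-1)/\tau^2\le\kappa/(4\iota N)$. The last term of \eqref{eq:pointwise} thus contributes at least $-\frac{\kappa}{4\iota N}\E[w^pu^2]$. Adding \eqref{eq:first-two} completes the proof. \hfill$\square$

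\subsection{Proof of Corollary~\ref{cor:traj}}\label{app:traj}

Let $k=\lceil H/4\rceil$. Then $k\le H/2$, so $1/2\le\gamma^k\le e^{-1/4}$. The horizon $H_k=1/(1-\gamma^k)$ satisfies $H/k\le H_k\le5$. From a block of $k$ transitions started at $s_0\sim\mu$, form the tuple
\[
\Big(s_0,\ \prod_{j<k}\rho_j,\ \frac1k\sum_{j<k}\gamma^jr_j,\ s_k\Big).
\]
By the $k$-step Bellman equation, it satisfies \eqref{eq:props} with discount factor $\gamma^k$, ratio bound $\rmax^k$ and value function $V^\pi/k$. The quantities $\alpha$, $d$ and $L$ are unchanged.

The proof of Theorem~\ref{thm:upper} uses only \eqref{eq:props} and Assumption~\ref{ass:main}. We may therefore apply it with accuracy $\varepsilon/k\le H_k$ and failure probability $\delta/2$. Since $kH_k\asymp H$, the effective dimension changes by at most a constant factor. Thus $n_0=\widetilde O(\deff H^2/\varepsilon^2)$ independent blocks suffice.

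Extract $n_0$ blocks from the trajectory, skipping $\tmix\lceil\log_2(2n_0/\delta)\rceil$ steps before each one. Given the earlier blocks, each block starts within total variation distance $\delta/(2n_0)$ of $\mu$. The joint law is therefore within $\delta/2$ of that of independent stationary blocks. The total length is $\widetilde O(n_0(H+\tmix))$, as claimed. \hfill$\square$

\subsection{Proof of Claim~\ref{clm:singular}}\label{app:claim}

Let $K=\lceil1/(\alpha\log(1/\gamma))\rceil$ and $\cS=\{0,\dots,K\}$. Set all rewards to zero, so that $\ths=0$ and $\bm b=0$. The target policy moves from $k$ to $k+1$ for $k<K$, and from $K$ to $0$. The behavior policy takes this action with probability $1/\rmax$, and otherwise takes an action that leads to $0$. Then $\mu(k)\propto\rmax^{-k}$.

For the single feature $\phi(k)=\lambda^k$, the scalar $\bm A$ is a positive multiple of
\[
(1-\gamma\lambda)\sum_{k<K}\Big(\frac{\lambda^2}{\rmax}\Big)^k+\frac{\lambda^K(\lambda^K-\gamma)}{\rmax^K}.
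\]
This is positive at $\lambda=1$. At $\lambda=\sqrt{\rmax}=\gamma^{-1-\alpha}$, it is smaller than $1-K(\gamma^{-\alpha}-1)\le0$. It therefore vanishes at some intermediate $\lambda$. Since $\phi\ge1$, the leverage is then at most $\lambda^{2K}\le\rmax^K\le\rmax e^{2+2/\alpha}$. \hfill$\square$

\end{document}
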